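# Node-Weighted Prize-Collecting Steiner Forest in Minor-Free Graphs: (4/3 − ε)-Hardness and a Matching Quasi-Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demaine, Hajiaghayi, and Klein showed that node-weighted prize-collecting Steiner forest has a constant-factor approximation in graphs excluding a fixed minor. Their constant grows with the minor. We show that, for every $\varepsilon>0$, there is an excluded minor for which ratio $4/3-\varepsilon$ is NP-hard. We match this bound with a $(4/3+\varepsilon)$-approximation that runs in quasi-polynomial time for every fixed excluded minor. It runs in polynomial time on graphs of bounded treedepth, which include the hard instances.

More generally, we determine exactly the tradeoff between the factor lost on node weights and the factor lost on penalties, in the same two settings and for guarantees independent of the minor. For planar graphs, we show that ratio $53/52-\varepsilon$ is NP-hard.

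## 1 Introduction

A network designer can often refuse a request for a price. The *node-weighted prize-collecting Steiner forest problem* models this choice. The input is an $n$-node undirected graph $G=(V,E)$ with nonnegative node weights $w$, and a list of *demands*. A demand is a pair $e=\{s,t\}$ of distinct nodes with a penalty $\pi_e\ge0$. A set $F\subseteq V$ *connects* the demand if $s$ and $t$ lie in one component of $G[F]$. We write $\pi(F)$ for the total penalty of the demands that $F$ does not connect. The goal is to minimize the *cost* $w(F)+\pi(F)$.

In general graphs the problem contains set cover. Demaine, Hajiaghayi, and Klein [10, Theorem 4] showed that excluding a fixed minor makes a constant ratio possible. For $K_h$-minor-free graphs, their analysis gives $O(h\sqrt{\log h})$. This leaves two questions: must the constant grow with $h$, and if not, how small can it be?

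Our lower bound holds on very simple graphs. A graph has *treedepth* at most $d$ if it is empty, or if $d\ge1$ and each component has a node whose removal from that component leaves treedepth at most $d-1$. Such a graph has no $K_{d+1}$ minor.

**Theorem 1.** *There is a constant $c>0$ such that, for every sufficiently large $h$, it is NP-hard to approximate node-weighted prize-collecting Steiner forest within $4/3-h^{-c}$ on $K_h$-minor-free graphs, and even on graphs of treedepth less than $h$.*

**1.1 A Matching Upper Bound.** The reduction behind Theorem 1 is short. Most of our work goes into proving that its constant is the right one. Running times below omit a factor polynomial in the input length.

**Theorem 2.** *For every $\varepsilon>0$, there is a deterministic $(4/3+\varepsilon)$-approximation algorithm that runs in time $2^{\mathrm{poly}(h,\log n,1/\varepsilon)}$ on $K_h$-minor-free graphs. For fixed $d$ and $\varepsilon$, the same ratio is achievable in polynomial time on graphs of treedepth at most $d$.*

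Thus, unless NP has quasi-polynomial-time algorithms, $4/3$ is the infimum of the ratios achievable in quasi-polynomial time on every proper minor-closed family. Unless P = NP, it is also the infimum of the ratios achievable in polynomial time on every family of bounded treedepth. We do not know whether polynomial time suffices for every excluded minor.

The cut relaxation used in [10] cannot give a ratio independent of $h$. The standard set-cover instance with $2m$ sets, and one element for every $m$ of them, yields a graph of treedepth at most $2m+2$ with integrality gap at least $(m+1)/2$.

**1.2 Separate Factors for Weights and Penalties.** An *$(\alpha,\beta)$-approximation* returns a set $F$ such that
$$w(F)+\pi(F)\le\alpha\,w(F^*)+\beta\,\pi(F^*)\qquad\text{for every }F^*\subseteq V.$$
Define
$$\psi_k(z)=2z^k-z^{2k}=1-(1-z^k)^2 .$$
Call $(\alpha,\beta)$ *admissible* if some random variable $k$, supported on finitely many positive integers, satisfies
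$$\mathbb E[k]\le\alpha\qquad\text{and}\qquad\mathbb E[\psi_k(z)]\le\beta z\quad\text{for all }z\in[0,1].\tag{1}$$
Let $\mathcal R$ be the closure of the set of admissible pairs.

**Theorem 3.** *Fix $\alpha,\beta\ge1$.*

*(a) If $(\alpha,\beta)\in\mathcal R$, then for every fixed $\varepsilon>0$ there is an $(\alpha+\varepsilon,\beta+\varepsilon)$-approximation that takes quasi-polynomial time on graphs excluding any fixed minor, and polynomial time on graphs of any fixed treedepth.*

*(b) If $(\alpha,\beta)\notin\mathcal R$, then for some $d$ it is NP-hard to compute an $(\alpha,\beta)$-approximation on graphs of treedepth at most $d$.*

For example, let $k=1$ with probability $2/3$ and $k=2$ otherwise. Then $\mathbb E[k]=4/3$ and
$$\tfrac23(2z-z^2)+\tfrac13(2z^2-z^4)=\tfrac43z-\tfrac13z^4,\tag{2}$$
so $(4/3,4/3)$ is admissible. As $\beta$ decreases to 1, the least possible $\alpha$ is $\frac12\log_2\frac1{\beta-1}\pm O(1)$ (Corollary 1).

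**1.3 Planar Graphs.** Our bounds meet as the excluded minor grows. They do not determine the best ratio for planar graphs, but the smallest case of our construction gives an explicit lower bound there.

**Theorem 4.** *For every $\varepsilon>0$, it is NP-hard to approximate node-weighted prize-collecting Steiner forest within $53/52-\varepsilon$ on outerplanar graphs.*

**Related Work.** The closest lower bound is due to Bateni, Hajiaghayi, and Marx [4], who proved that the edge-weighted problem is APX-hard on series-parallel graphs. We follow their idea of keeping the graph simple and encoding the hard problem in the demands. Könemann et al. [17] proved that the standard edge-weighted relaxation has integrality gap at least $9/4$, even on planar graphs.

For node-weighted planar graphs, Byrka, Lewandowski, and Moldenhauer [8] gave a primal-dual 4-approximation. Threshold rounding combined with the algorithm of Berman and Yaroslavtsev [7] gives about 2.93, as noted for the tree version in [8]. For edge weights in general graphs, Ahmadi et al. [1] achieved ratio 2. These algorithms run in polynomial time. Theorem 2 also applies to edge weights, by subdividing edges.

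Our proofs use several known tools. The reduction has a terminal for every subset of an alphabet, as in the long code [6] and its biased version [11]. Recursion on cheap separators was used by Cohen-Addad [9] for quasi-polynomial approximation schemes in minor-free graphs, and by Friggstad and Mousavi [12] for planar directed Steiner tree. Describing components by a few centers, and joining components that come close, is an idea from the Steiner forest scheme of [5]. Top-down rounding of a linear program on a tree follows [13,15].

## 2 The Lower Bound

**Label Cover.** An instance $\Psi$ has a set of variables, an alphabet $\Sigma$, and $m$ constraints. A constraint is a triple $(u,v,f)$, where $u\ne v$ are variables and $f:\Sigma\to\Sigma$. A labeling $\ell$ satisfies it if $f(\ell(u))=\ell(v)$. Let $\mathrm{val}(\Psi)$ be the largest fraction of constraints satisfied by a labeling. Let $\deg(u)\ge1$ be the number of constraints that contain $u$. We use two known results.

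**Theorem 5.** *(a) [3,19] There is a constant $c_0$ such that, for every $\gamma\in(0,1/2]$, it is NP-hard to distinguish $\mathrm{val}(\Psi)=1$ from $\mathrm{val}(\Psi)\le\gamma$ on instances with $|\Sigma|\le\gamma^{-c_0}$.*

*(b) [16,20] For every sufficiently small $\delta>0$, it is NP-hard to distinguish $\mathrm{val}(\Psi)\ge3/4-\delta$ from $\mathrm{val}(\Psi)\le11/16+\delta$ when $|\Sigma|=2$ and the constraints are linear equations modulo 2.*

**The Graph.** The graph $G_\Psi$ has a root $r$ of weight 0. For each variable $u$, it also has

- a *label node* $(u,i)$ for each $i\in\Sigma$, of weight $\deg(u)/(2m)$ and adjacent to $r$;
- a *terminal* $\tau(u,A)$ for each $A\subseteq\Sigma$, of weight 0 and adjacent to the nodes $(u,i)$ with $i\in A$.

For fixed $\Sigma$, the graph has polynomial size. Deleting $r$ and then the label nodes shows that its treedepth is at most $|\Sigma|+2$.

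We may assume that a solution contains all nodes of weight 0. It is then described by the set $S_u\subseteq\Sigma$ of labels that it buys for each variable $u$. Its weight is the average of $(|S_u|+|S_v|)/2$ over all constraints $(u,v,f)$. The terminal $\tau(u,A)$ is connected to $r$ exactly when $S_u\cap A\ne\emptyset$. Terminals of different variables are connected exactly when both are connected to $r$.

**The Demands.** For each variable $u$, we add the demand $\{\tau(u,\Sigma),r\}$ with penalty 2. For each constraint $(u,v,f)$ and each $j\in\Sigma$, we add the demand
$$\bigl\{\tau(u,f^{-1}(\Sigma-\{j\})),\ \tau(v,\Sigma-\{j\})\bigr\}\tag{3}$$
with penalty $1/(2m)$.

**Lemma 1.** *The minimum cost is exactly $2-\mathrm{val}(\Psi)/2$.*

*Proof.* A solution with an empty $S_u$ costs at least 2, so suppose that every $S_u$ is nonempty. Demand (3) is then unconnected exactly when $f(S_u)=\{j\}$ or $S_v=\{j\}$. The cost is the average, over all constraints, of
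$$\tfrac12\bigl(|S_u|+|S_v|+\text{number of unconnected demands of the constraint}\bigr).$$

If $|S_u|+|S_v|\ge4$, this quantity is at least 2. If $|S_u|+|S_v|=3$, one of the sets is a singleton, so some demand is unconnected and the quantity is again at least 2. If both sets are singletons, it equals $3/2$ when their labels satisfy the constraint, and 2 otherwise.

Choosing one label from each set shows that the value $3/2$ occurs for at most a $\mathrm{val}(\Psi)$ fraction of the constraints. Buying an optimal labeling attains this fraction. □

By Lemma 1 and Theorem 5(a), every ratio below $4/3-\gamma/3$ is NP-hard on graphs of treedepth at most $\gamma^{-c_0}+2$. Taking $\gamma=(h-3)^{-1/c_0}$ proves Theorem 1 with $c=1/c_0$.

When $|\Sigma|=2$, the graph consists of 4-cycles that share only $r$, together with pendant and isolated nodes. It is therefore outerplanar. Since $(4-11/16)/(4-3/4)=53/52$, Lemma 1 and Theorem 5(b) prove Theorem 4.

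## 3 Matching the Lower Bound in Minor-Excluding Graphs

The hard instances offer two choices. One can buy a single label per variable and pay twice the optimal penalty, or buy two labels and pay twice the optimal weight. We show that analogous choices exist in every minor-free graph. A recursive description of a solution, which we call a plan, takes the place of a labeling.

We first make all weights positive. Scale the weights and penalties to integers. If the set of zero-weight nodes has cost 0, return it. Otherwise every solution costs at least 1, so adding $\varepsilon/n$ to each weight changes the final factors by only $O(\alpha\varepsilon)$.

For a node $t$ and a node set $Q$, let $\mathrm{dist}(t,Q)$ be the least weight of the *interior* of a path from $t$ to $Q$.

**Tasks and Moves.** A *task* is a tuple $(X,\mathcal A,\sim,R)$. The node set $X$ is its *region*. The family $\mathcal A$ consists of disjoint connected node sets outside $X$, called *anchors*. Finally, $\sim$ is an equivalence relation on $\mathcal A$, and $R$ is a set of pairs of anchors.

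Informally, the anchors are already bought, $\sim$ records the connections promised so far, and $R$ lists the connections that this task must supply. The root task has region $V$ and no anchors.

A *move* $M$ at this task specifies

1. a family $\mathcal A'$ of disjoint nonempty connected subsets of $X$, the *new anchors*;
2. disjoint nonempty subsets $X_1,\dots,X_j$ of $X-\bigcup\mathcal A'$, where $j\ge0$;
3. sets $R_1,\dots,R_j$ of pairs from $\mathcal A\cup\mathcal A'$;
4. a radius $\sigma(M)\ge0$.

Let $J$ be the graph on $\mathcal A\cup\mathcal A'$ whose edges are the pairs in $\bigcup_iR_i$ and the pairs of anchors adjacent in $G$. The move is *legal* if every pair in $R$ is connected in $J$.

Let $\approx$ be the equivalence relation generated by $\sim$ and $J$. Its classes are the *classes of $M$*, and we identify each class with the union of its anchors. The *subtasks* of $M$ are the tasks $(X_i,\mathcal A\cup\mathcal A',\approx,R_i)$. We define
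$$\mathrm{cost}(M)=w\bigl(\textstyle\bigcup\mathcal A'\bigr)+\sigma(M)\cdot(\text{number of classes of }M).$$

**Plans.** A *plan* is a finite tree obtained by choosing a legal move at the root task and, recursively, at each subtask of a chosen move. Its cost is the sum of the costs of its moves.

**Lemma 2.** *Let $N$ be the union of all anchors of a plan. Each class of each move of the plan lies in one component of $G[N]$.*

*Proof.* We use induction from the leaves. If the pairs required by the subtasks of a move are connected in $G[N]$, then so are the ends of every edge of $J$. By legality, so are the pairs in $R$. Thus every edge of every graph $J$ in the plan joins anchors that are connected in $G[N]$. Each relation $\approx$ is generated by such edges. □

A move *decides* the demand $\{s,t\}$ if its region contains both ends but none of its sets $X_i$ does. Every plan has exactly one move that decides a given demand.

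Suppose that $M$ decides $\{s,t\}$, and let $M'$ be $M$ or a descendant of $M$. We say that $M'$ *serves* the end $s$ of this demand if $M$ has a class $Q$ such that

- $\mathrm{dist}(t,Q)\le\sigma(M)$, and
- $s$ lies in a new anchor of $M'$, and this anchor is in the class of $M'$ that contains $Q$.

Serving $t$ is defined symmetrically. A node belongs to a new anchor of at most one move of a plan, so a plan serves each end at most once.

The purpose of this definition is that the two ends may be served by different plans.

**Lemma 3.** *Given plans $P_1,\dots,P_k$, one can find in polynomial time a set $F$ with $w(F)\le\sum_i\mathrm{cost}(P_i)$ that connects every demand each of whose ends is served by at least one of the plans.*

*Proof.* Buy the union $N$ of all anchors of all the plans. Form an auxiliary graph with a vertex for every class of every move of every plan. Give this vertex a budget equal to the radius of its move. For each demand $\{s,t\}$ as in the statement, add an edge between a class $Q$ through which $s$ is served and a class $Q'$ through which $t$ is served.

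By Lemma 2, $G[N]$ connects $s$ to $Q$ and $t$ to $Q'$. We can therefore join $Q$ to $Q'$ in either of two ways. We can buy the interior of a path from $t$ to $Q$, within the budget of $Q$. Or we can buy the interior of a path from $s$ to $Q'$, within the budget of $Q'$.

Take a rooted spanning forest of the auxiliary graph, and pay for each of its edges from the budget of the child. Each budget is used at most once. Afterwards the ends of every auxiliary edge are connected, and hence so are the demands. □

The next theorem is the only place where we use the excluded minor. A *search tree* lists some legal moves at the root task and, recursively, at each subtask of each listed move.

**Theorem 6.** *Let $G$ be $K_h$-minor-free with positive weights, and let $0<\varepsilon\le1$. In time $2^{\mathrm{poly}(h,\log n,1/\varepsilon)}$ one can construct a search tree with the following property. For every $F^*\subseteq V$, the tree contains a plan of cost at most $(1+\varepsilon)w(F^*)$ that serves both ends of every demand connected by $F^*$. For fixed treedepth and fixed $\varepsilon$, the construction takes polynomial time.*

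We first derive the algorithm from Theorem 6, and then prove the theorem.

**Linear Program.** Fix an admissible pair $(\alpha,\beta)$, which we may take to be rational. There is a variable $y_M\ge0$ for each move $M$ of the search tree. There is also a variable $x_{e,M}\ge0$ whenever $M$ decides the demand $e$. For an end $s$ of $e$, let $y_{e,M,s}$ be the sum of $y_{M'}$ over the moves $M'$ at or below $M$ that serve this end. The program is
$$\begin{aligned}
\text{minimize}\quad&\alpha\sum_M\mathrm{cost}(M)\,y_M+\beta\sum_e\pi_ez_e\\
\text{subject to}\quad&\textstyle\sum_{M\text{ at the root}}y_M=1,\\
&\textstyle\sum_{M'\text{ at }T}y_{M'}=y_M&&\text{for each subtask }T\text{ of each move }M,\\
&x_{e,M}\le y_{e,M,s}&&\text{for each }M\text{ deciding }e\text{ and each }s\in e,\\
&z_e=1-\textstyle\sum_{M\text{ deciding }e}x_{e,M}&&\text{for each demand }e.
\end{aligned}\tag{4}$$
For every $F^*$, the plan of Theorem 6 gives a feasible solution of value at most $\alpha(1+\varepsilon)w(F^*)+\beta\pi(F^*)$.

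**Rounding.** Solve (4), and sample a plan from the top down. At the root, choose $M$ with probability $y_M$. At each subtask of a chosen move $M$, independently choose $M'$ with probability $y_{M'}/y_M$. Each move $M$ then belongs to the plan with probability $y_M$.

**Lemma 4.** *Sample $k$ plans independently. The probability that some end of the demand $e$ is served by none of them is at most $\psi_k(z_e)$.*

*Proof.* Let $e=\{s,t\}$. Consider one sample, and condition on the move $M$ that decides $e$. Whether $s$ is served is either already determined, or depends only on the choices at and below the subtask whose region contains $s$. The same holds for $t$. No subtask of $M$ contains both nodes, so the two events are conditionally independent. Each has conditional probability at least $\xi_M=x_{e,M}/y_M$.

Using independent coins, enlarge the events that $s$ and $t$ are unserved to events $E_s$ and $E_t$ that are conditionally independent and have conditional probability exactly $1-\xi_M$. The values $y_M$ of the deciding moves sum to 1. Hence
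$$\Pr[E_s]=\Pr[E_t]=\sum_My_M(1-\xi_M)=z_e,$$
and, by convexity,
$$\Pr[E_s\cap E_t]=\sum_My_M(1-\xi_M)^2\ge z_e^2.$$
The probability that $E_s$ occurs in all $k$ samples or $E_t$ occurs in all $k$ samples is therefore
$$2z_e^k-\Pr[E_s\cap E_t]^k\le2z_e^k-z_e^{2k}.\qquad\square$$

The algorithm draws $k$ from a distribution satisfying (1), samples $k$ plans, and applies Lemma 3. The cost of the result is at most
$$\sum_{i=1}^k\mathrm{cost}(P_i)+\sum\{\pi_e:\text{some end of }e\text{ is served by no }P_i\}.\tag{5}$$
By Lemma 4 and (1), the expectation of (5) is at most the value of (4).

To derandomize, try each $k$ in the support, and fix the random choices one at a time without increasing the conditional expectation of (5). This expectation can be computed in time polynomial in the size of the search tree. For each sample, the probability of a move is a product along its path from the root. Conditioning on the deciding move then gives the probabilities that $s$, $t$, or both are unserved. The samples remain independent throughout.

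Every $(\alpha,\beta)\in\mathcal R$ becomes admissible when both coordinates are increased by any positive amount. After rescaling $\varepsilon$, we obtain Theorem 3(a). The distribution in (2) gives Theorem 2.

**Separators.** It remains to prove Theorem 6. A *$\rho$-separator* of $X$ consists of disjoint subsets $B_1,\dots,B_b,C$ of $X$ such that

- $b<h$, and each $B_i$ is connected and has weight at most $2h\rho$;
- each component of $G[X-B-C]$ has at most $|X|/2$ nodes, where $B=\bigcup_iB_i$.

We will buy $B$ and guess which nodes of $C$ the solution uses. Put $\kappa=3\lceil\log_2(n+1)\rceil$. The following lemma is proved in Appendix A.

**Lemma 5.** *Let $G$ be $K_h$-minor-free with positive weights. Given a nonempty $X\subseteq V$ and $\rho>0$, one can compute in polynomial time a list of $n$ $\rho$-separators of $X$ such that, for every $F\subseteq X$, one of them satisfies $|F\cap C|\le\kappa\,(1+w(F)/\rho)$.*

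**The Search Tree.** Set
$$L=\lfloor\log_2n\rfloor+1,\qquad\eta=\frac{\varepsilon}{4L},\qquad p=h+\lceil\kappa(1+2h^2/\eta)\rceil .$$
At a task with region $X$, we consider the *null move*, which has no new anchors, no subtasks, and radius 0. We also consider every move formed as follows.

1. Choose $\hat W=2^iw(v)$ with $v\in X$ and $0\le i\le\lceil\log_2n\rceil$. Put $\rho=\eta\hat W/(2h^2)$. The radius is $\sigma=\eta\hat W/(Lp)$.
2. Choose a $\rho$-separator from the list of Lemma 5.
3. Choose $Z\subseteq X-B$ with $|Z|\le p+Lp/\eta$. The new anchors are the sets $B_i$ and the single nodes of $Z$.
4. Let the sets $X_i$ be the components of $G[X-B-C-Z]$. Assign each pair of anchors to at most one of the sets $R_i$.

We list those of these moves that are legal.

Regions halve in size at each step, so every task has depth less than $L$, where the root has depth 0. A move involves at most $a=L(h+p+Lp/\eta)$ anchors. There are thus $n^{O(a^2)}$ moves per task, and the tree has size $n^{O(La^2)}$, as required.

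**Choosing the Plan.** Fix $F^*$. We choose moves from the top down. For each task $(X,\mathcal A,\sim,R)$ of depth $\ell$, with $A=\bigcup\mathcal A$, we maintain three invariants.

- **(I1)** Every node of $F^*-X$ with a neighbor in $X$ belongs to $A$.
- **(I2)** Every pair in $R$ is joined by a path whose interior is nonempty and lies in $F^*\cap X$.
- **(I3)** Two anchors are equivalent exactly when they lie in one component of $G[F^*\cup A]$. There are at most $\ell p$ classes.

They hold at the root. If $F^*\cap X=\emptyset$, then $R=\emptyset$ by (I2), and we choose the null move.

Otherwise, let $W=w(F^*\cap X)$. Taking $v$ to be the heaviest node of $F^*\cap X$ in step 1, we can choose $\hat W\in[W,2W]$. Choose the separator that Lemma 5 provides for $F^*\cap X$. Put
$$Z_0=F^*\cap C,\qquad A_0=A\cup B\cup Z_0 .$$
The sets $B_i$ and the nodes of $Z_0$ form at most $p$ anchors.

Call a component of $G[(F^*\cap X)-A_0]$ *attached* if it has a neighbor in $A_0$. In each attached component, take a spanning tree rooted at a node adjacent to $A_0$. While the remaining tree has weight at least $\sigma$, select a deepest node whose remaining subtree has weight at least $\sigma$, and remove that subtree. Let $Z_1$ be the set of selected nodes. The removed subtrees are disjoint, so $|Z_1|\le W/\sigma\le Lp/\eta$.

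Choose $Z=Z_0\cup Z_1$, and put $A^+=A_0\cup Z_1$ and $\Gamma=G[F^*\cup A^+]$. Whenever two anchors are joined by a path with nonempty interior in some $F^*\cap X_i$, assign their pair to one such $R_i$. This specifies the move.

**Lemma 6.** *The move is legal, and its subtasks satisfy (I1)–(I3). Two anchors are in the same class of the move exactly when they are connected in $\Gamma$, and there are at most $(\ell+1)p\le Lp$ classes.*

*Proof.* A neighbor of $X_i$ outside $X_i$ lies outside $X$ or in $B\cup C\cup Z$. If it belongs to $F^*$, then in either case it belongs to $A^+$. This proves (I1) for the subtasks, and (I2) holds by construction.

Consider a path in $\Gamma$ between two anchors, and cut it at every node of $A^+$. By (I1), each piece is of one of three kinds.

- It is a single edge. Its ends then lie in one anchor or in adjacent anchors.
- Its interior is nonempty and lies in $X$. The interior avoids $B\cup C\cup Z$, so it lies in one $X_i$. The ends then lie in one anchor or in two anchors adjacent in $J$.
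- Its interior is nonempty and lies outside $X$. By (I1), its ends are also outside $X$, so they lie in old anchors. These are equivalent under $\sim$ by (I3).

The paths in (I2) have pieces of the first two kinds only, so the move is legal. The three cases also show that anchors connected in $\Gamma$ are equivalent under $\approx$. The converse holds because each generator of $\approx$ is realized by a path in $\Gamma$.

Finally, every node of $Z_1$ is connected to $A_0$ in $\Gamma$. Each class therefore contains an old anchor, a set $B_i$, or a node of $Z_0$. This gives at most $(\ell+1)p$ classes. □

**Lemma 7.** *If $t\in F^*\cap X$ is connected in $\Gamma$ to a class $Q$ of the move, then $\mathrm{dist}(t,Q)\le\sigma$.*

*Proof.* By Lemma 6, it suffices to find a path in $\Gamma$ from $t$ to $A^+$ with interior weight at most $\sigma$. We may assume $t\notin A^+$. By (I1), an unattached component is an entire component of $\Gamma$ and contains no anchor. So $t$ lies in an attached component.

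Suppose that $t$ was removed with a selected node $v$. The interior of the tree path from $t$ to $v$ lies in the subtree then remaining at a child of $v$. That subtree had weight less than $\sigma$.

If $t$ was never removed, follow the tree to its root and then step into $A_0$. The interior of this path lies in the final remaining tree, which has weight less than $\sigma$. □

*Proof of Theorem 6.* In each non-null move of the plan, $w(B)\le\eta\hat W$. By Lemma 6, the radius term of the cost is at most $\sigma Lp=\eta\hat W$. The move thus costs at most $w(Z)+4\eta W$. The sets $Z$ of different moves are disjoint subsets of $F^*$, and the regions at any one depth are disjoint. The plan therefore costs at most
$$(1+4\eta L)\,w(F^*)=(1+\varepsilon)\,w(F^*).$$

Suppose that $F^*$ connects $\{s,t\}$, and let $M$ be the move that decides this demand. Its region contains $s\in F^*$, so $M$ is not null. An $s$–$t$ path in $G[F^*]$ must meet $A^+$, since otherwise (I1) would confine it to a single $X_i$. Thus $s$ and $t$ are connected in $\Gamma$ to a class $Q$ of $M$. Lemma 7 gives $\mathrm{dist}(t,Q)\le\sigma(M)$.

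Each chosen move puts every node of $F^*$ in its region into a new anchor or into the region of a subtask. Hence $s$ lies in a new anchor of some move $M'$ at or below $M$. By Lemma 6 applied to $M'$, this anchor is in the class containing $Q$. So $s$ is served, and by symmetry so is $t$.

Finally, suppose that $G$ has treedepth at most $d$. Set $L=d+1$ and $p=1$, and replace step 2 by a single separator with $B=\emptyset$. At the root, take $C=\emptyset$. Every other region is connected, and we let $C$ consist of a node whose removal lowers its treedepth. Such a node can be found in time $n^{O(d)}$. All tasks have depth less than $L$, and the same analysis applies. The number of anchors now depends only on $d$ and $\varepsilon$, so the tree has polynomial size. □

## 4 The Tradeoff Between Weights and Penalties

We now prove Theorem 3(b). If no distribution satisfies (1), duality gives a certificate of this fact. We use the certificate to set penalties in $G_\Psi$. Write $\varphi_k(z)=2z^{k-1}-z^{2k-1}$, so that $\psi_k(z)=z\varphi_k(z)$.

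**Lemma 8.** *Let $\alpha,\beta\ge1$ and $(\alpha,\beta)\notin\mathcal R$. There are finitely many rational points $z\in(0,1)$, with nonnegative rational masses $\nu_z$, such that*
$$\Phi:=\min_{k\ge1}\Bigl(k+\sum_z\nu_z\varphi_k(z)\Bigr)>\alpha+\beta\sum_z\nu_z.\tag{6}$$

*Proof.* Choose $\delta>0$ such that $(\alpha+\delta,\beta+\delta)$ is not admissible. In $\mathbb R\times C[0,1]$, the convex hull of the points $(k,\varphi_k)$ is then disjoint from the open convex set
$$\{(a,g):a<\alpha+\delta,\ \max g<\beta+\delta\}.$$
This set is closed under decreasing $a$ and $g$, so a linear functional bounded above on it is nonnegative. The Hahn–Banach and Riesz representation theorems give a number $\lambda\ge0$ and a finite nonnegative measure $\nu$, not both zero, such that
$$\lambda k+\int\varphi_k\,d\nu\ \ge\ \lambda(\alpha+\delta)+(\beta+\delta)\,\nu([0,1])\qquad\text{for all }k\ge1.$$

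As $k\to\infty$, the integral tends to $\nu(\{1\})$. Since $\beta+\delta>1$, this rules out $\lambda=0$. We may thus scale so that $\lambda=1$.

Now (6) holds for the measure $\nu$ with slack at least $\delta$. For large $k$, the term $k$ alone gives the inequality. Only finitely many continuous functions $\varphi_k$ remain. We can therefore replace $\nu$ by a sufficiently close measure with finite rational support in $(0,1)$ and rational masses. □

*Proof of Theorem 3(b).* Put $K=\lceil2\Phi\rceil$. By (6), we can choose $\gamma\in(0,1/2]$ with
$$(1-\gamma K^2)\,\Phi>\alpha+\beta\sum_z\nu_z .\tag{7}$$
Take an instance $\Psi$ from Theorem 5(a). In $G_\Psi$, give each demand $\{\tau(u,\Sigma),r\}$ penalty $\Phi$. For each constraint $(u,v,f)$ and each $A\subseteq\Sigma$, add the demand $\{\tau(u,f^{-1}(A)),\tau(v,A)\}$ with penalty
$$\frac1m\sum_z\frac{\nu_z}{z}\,(1-z)^{|A|}z^{|\Sigma|-|A|}.$$

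Let $A_z$ be a random set that omits each label independently with probability $z$. If all sets $S_u$ are nonempty, the cost of a solution is the average over constraints of
$$\frac{|S_u|+|S_v|}{2}+\sum_z\frac{\nu_z}{z}\Pr\bigl[A_z\cap f(S_u)=\emptyset\ \text{ or }\ A_z\cap S_v=\emptyset\bigr].\tag{8}$$

If $\mathrm{val}(\Psi)=1$, buying a satisfying labeling gives weight 1 and penalty $\sum_z\nu_z$. An $(\alpha,\beta)$-approximation then returns cost at most $\alpha+\beta\sum_z\nu_z$.

Now suppose $\mathrm{val}(\Psi)\le\gamma$. A solution with an empty $S_u$ costs at least $\Phi$, so assume that there is none. Call a constraint *exceptional* if $|S_u|,|S_v|\le K$ and $f(S_u)\cap S_v\ne\emptyset$. Choosing a uniformly random label from each set satisfies an exceptional constraint with probability at least $1/K^2$. So at most a $\gamma K^2$ fraction of the constraints are exceptional.

Consider any other constraint, and let $k=|S_u|$ and $l=|S_v|$. If $k>K$ or $l>K$, then (8) is at least $\Phi$. Otherwise $f(S_u)$ and $S_v$ are disjoint, and the probability in (8) equals
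$$1-(1-z^{|f(S_u)|})(1-z^l)\ \ge\ 1-(1-z^k)(1-z^l)\ \ge\ \frac{\psi_k(z)+\psi_l(z)}2 .$$
By the definition of $\Phi$, (8) is again at least $\Phi$.

Every solution thus costs at least $(1-\gamma K^2)\Phi$. By (7), an $(\alpha,\beta)$-approximation distinguishes the two cases. □

**Corollary 1.** *Let $\alpha^*(\beta)$ be the least $\alpha$ with $(\alpha,\beta)\in\mathcal R$. Then $\alpha^*(\beta)=2-\beta/2$ for $4/3\le\beta\le2$, and $\alpha^*(\beta)=\frac12\log_2\frac1{\beta-1}\pm O(1)$ for $1<\beta\le2$. No pair $(\alpha,1)$ belongs to $\mathcal R$.*

*Proof.* Dividing (1) by $z$ and letting $z\to0$ gives $\Pr[k=1]\le\beta/2$, so $\mathbb E[k]\ge2-\beta/2$. For $4/3\le\beta\le2$, this bound is attained by $\Pr[k=1]=\beta/2$ and $\Pr[k=2]=1-\beta/2$. Indeed, then $\mathbb E[\psi_k(z)]\le\beta z+(2-3\beta/2)z^2\le\beta z$.

Now put $\delta=\beta-1\in(0,1]$. For the upper bound, let $j=\lceil\log_2(1/\delta)\rceil$ and $\beta'=1/(1-2^{-j-1})\le\beta$. Let $\Pr[k=2^i]=\beta'2^{-i-1}$ for $0\le i\le j$. The sum defining $\mathbb E[\psi_k(z)]$ telescopes to $\beta'(z-2^{-j-1}z^{2^{j+1}})\le\beta z$. Moreover, $\mathbb E[k]=\beta'(j+1)/2=j/2+O(1)$.

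For the lower bound, assume (1), and let $D(z)=\mathbb E[1-z^k]$. Then
$$2D(z)-D(z^2)=1-\mathbb E[\psi_k(z)]\ge(1-z)-\delta .$$
Apply this inequality $j=\lfloor\log_2(1/\delta)\rfloor$ times, starting from $z=1-\delta$. Since $q\delta\ge1-(1-\delta)^q\ge q\delta-(q\delta)^2/2$ for positive integers $q$,
$$\delta\,\mathbb E[k]\ \ge\ D(z)\ \ge\ \sum_{i=0}^{j-1}2^{-i-1}(1-z^{2^i})-\delta\ \ge\ \delta\Bigl(\frac j2-\frac54\Bigr).$$
Hence $\alpha\ge\frac12\log_2(1/\delta)-2$. Both lower bounds pass to the closure $\mathcal R$, and letting $\delta\to0$ excludes $\beta=1$. □

## A Separators with Node Weights

We first find one separator whose set $C$ is small under a given measure. The proof combines the clique-minor argument of [2,18] with region growing [14].

**Lemma 9.** *In the setting of Lemma 5, let $\mu$ be a positive function on $X$, and let $\Lambda=\sum_{v\in X}\mu(v)w(v)$. One can find in polynomial time a $\rho$-separator of $X$ with $\mu(C)\le2\ln(n+1)\,\Lambda/\rho$.*

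*Proof.* We maintain a set $C$ and disjoint, connected, pairwise adjacent sets $B_i$. Initially $C$ is empty and there are no sets $B_i$. Because $G$ has no $K_h$ minor, there are always fewer than $h$ of them.

Repeat the following while $G[X-B-C]$ has a component $U$ with more than $|X|/2$ nodes. First discard each $B_i$ that has no neighbor in $U$, so that $U$ remains a component. For $u,v\in U$, let $\mathrm{len}(u,v)$ be the least weight of a $u$–$v$ path in $G[U]$, counting all its nodes. Let $\mathrm{Ball}(u,r)=\{v\in U:\mathrm{len}(u,v)\le r\}$.

*Case 1: every $\mathrm{Ball}(u,\rho)$ has more than $|X|/2$ nodes.* Any two of these balls meet, so $\mathrm{len}\le2\rho$ throughout $U$. Choose a node of $U$, and join it by shortest paths in $G[U]$ to a neighbor of each $B_i$. This node and these paths form a connected set of weight at most $2h\rho$ that is adjacent to every $B_i$. Add it to the family.

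*Case 2: some $\mathrm{Ball}(u,\rho)$ has at most $|X|/2$ nodes.* For $0\le r\le\rho$, put
$$\partial(r)=\{v\in U:\mathrm{len}(u,v)-w(v)\le r<\mathrm{len}(u,v)\},\qquad Y(r)=\mathrm{Ball}(u,r)\cup\partial(r).$$
Then $u\in Y(r)$, and $\partial(r)$ separates $\mathrm{Ball}(u,r)$ from $U-Y(r)$ in $G[U]$. Define
$$\mathrm{vol}(r)=\frac\Lambda n+\int_0^r\mu(\partial(r'))\,dr'\ \le\ \frac\Lambda n+\sum_{v\in Y(r)}\mu(v)w(v).$$
The integral of $\mu(\partial(r))/\mathrm{vol}(r)$ over $[0,\rho]$ is $\ln(\mathrm{vol}(\rho)/\mathrm{vol}(0))\le\ln(n+1)$. Hence some $r$ satisfies
$$\mu(\partial(r))\le\frac{\ln(n+1)}{\rho}\Bigl(\frac\Lambda n+\sum_{v\in Y(r)}\mu(v)w(v)\Bigr).\tag{9}$$
The sets in (9) change at only $O(n)$ radii, so we can find such an $r$. Add $\partial(r)$ to $C$.

The next component with more than $|X|/2$ nodes, if there is one, meets $U$ and therefore lies inside $U$. In Case 1 it avoids the new set. In Case 2 it avoids $Y(r)$, because the ball is too small to contain it. So there are at most $n$ iterations, and the sets $Y(r)$ from different iterations are disjoint. Summing (9) proves the bound. □

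*Proof of Lemma 5.* We use multiplicative weights. For $v\in X$, put $q(v)=1+nw(v)/\rho$, and start with $\theta(v)=1$. In each of $n$ rounds, apply Lemma 9 with $\mu=\theta/q$, and record the separator. Then multiply $\theta(v)$ by $1+1/q(v)$ for every $v\in C$.

In each round $\Lambda\le\rho\,\theta(X)/n$, so $\theta(X)$ increases by $\mu(C)\le2\ln(n+1)\,\theta(X)/n$. At the end, therefore, $\theta(X)\le n(n+1)^2\le2^\kappa$.

Since $1+1/q\ge2^{1/q}$ for $q\ge1$, each node $v$ belongs to $C$ in at most $\kappa q(v)$ rounds. For every $F\subseteq X$, the average of $|F\cap C|$ over the rounds is thus at most
$$\frac\kappa n\sum_{v\in F}q(v)\le\kappa\Bigl(1+\frac{w(F)}\rho\Bigr).\qquad\square$$
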